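# Compatibility and Faithfulness of Quantile Partial Correlations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Screening by quantile partial correlation compares coefficients computed under many conditional sets. Ordinary partial correlations are tied together by a recursion, and we determine what replaces it in the quantile case. Up to a common positive factor, an array of quantile partial correlations exists if and only if it satisfies an ordering condition that can be checked by linear programming. Every such array occurs in a correctly specified linear quantile model, even with independent normal predictors. Two combinatorial rules characterize the possible zero patterns, and no further rule connects different responses or quantile levels. Implications among zero statements are therefore decidable in polynomial time. Finally, we determine how large the nonzero correlations can be kept when their zero pattern is prescribed. With $p$ predictors, the best margin available for every pattern is $\exp\{-\Theta(\sqrt{p\log p})\}$.

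**KEYWORDS:** Axiomatization; Quantile partial correlation; Screening; Strong faithfulness

## 1. Introduction

Partial correlation is a basic tool for deciding which of many variables matter for a response. It underlies forward regression (Wang 2009) and the PC algorithm (Kalisch and Bühlmann 2007). Such procedures consult many conditional sets, so their behavior depends on how the answers for different sets are related. For Pearson correlations, the marginal coefficients determine all partial ones recursively. The resulting rules for zeros are nevertheless intricate. They have no finite axiomatization (Sullivant 2009), and deciding whether a proposed rule fails is as hard as solving general systems of real polynomial inequalities (Boege 2021).

In quantile regression, Li, Li, and Tsai (2015) introduced the quantile partial correlation (QPCOR). Ma, Li, and Tsai (2017) built three screening algorithms on it, and Chen and Lee (2024) refined their analysis and extended it to time series. Belloni, Chen, and Chernozhukov (2016) studied related graphical models. The screening theory assumes lower bounds on population QPCORs over the conditional sets that an algorithm may visit. Fits on nested sets are linked by the omitted variable formula of Angrist, Chernozhukov, and Fernández-Val (2006), but its weights depend on the unknown conditional density. This leads us to ask which collections of numbers can be the QPCORs of one distribution. We are not aware of an earlier study of this question.

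We characterize these collections up to a common positive factor, and we characterize their zero patterns exactly. The answer extends to every choice of response and any finite set of quantile levels simultaneously. We then study the margin that separates the nonzero QPCORs from zero, known as strong faithfulness in the Gaussian literature (Uhler et al. 2013). Its best value for the worst pattern decays faster than every power of $p$, but more slowly than exponentially.

The closest earlier ideas come from outside statistics. The ordering condition and the rescaling in Lemma A.1 follow the idea of Afriat's (1967) construction of a concave utility function from finitely many observations. That construction does not suffice here, because a quantile risk must be a mixture of hinge functions (see Koshevoy and Mosler 1998). The combinatorial objects in Theorem 2 are the LP-type problems of Sharir and Welzl (1992) that have unique bases. Gärtner et al. (2008) described LP-type problems by acyclicity, and Brise and Gärtner (2011) treated the correspondence with partitions of the cube. Our contribution on this point is that quantile regression realizes every one of them.

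The remainder of the article proceeds as follows. Section 2 defines QPCOR arrays, and Section 3 states the main theorems. Section 4 gives an implication algorithm and a consequence for screening. Section 5 contains examples, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Arrays of Quantile Partial Correlations

Write $[p]=\{1,\dots,p\}$, let $a\cdot b$ be the inner product, and let $1_B$ be the indicator vector of $B\subseteq[p]$. For $0<\tau<1$, put $\psi_\tau(e)=\tau-I(e<0)$ and $\rho_\tau(e)=e\psi_\tau(e)$.

*Fits.* Call the law of $(Y,X)\in\mathbb R\times\mathbb R^p$ *regular* if $E|Y|<\infty$, $X$ has a finite nonsingular covariance matrix, and $Y$ has an everywhere positive conditional density given $X$. The risk $R(a,b)=E\rho_\tau(Y-a-b\cdot X)$ is then strictly convex, coercive, and differentiable, with gradient
$$-E\{\psi_\tau(Y-a-b\cdot X)(1,X)\}.$$
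The *fit* for $S\subseteq[p]$ is the minimizer $(a^S,\beta^S)$ subject to $\operatorname{supp}(b)\subseteq S$, and $R^S$ denotes its risk. It is the only feasible point at which the gradient vanishes in the intercept coordinate and on $S$.

*Quantile partial correlation.* Let
$$v^S=E\{\psi_\tau(Y-a^S-\beta^S\cdot X)X\}.$$
For $j\notin S$, the QPCOR in Equation (6) of Ma, Li, and Tsai (2017) equals
$$q(j|S)=v^S_j\big/\sqrt{(\tau-\tau^2)\sigma^2_{j|S}},\tag{1}$$
where $\sigma^2_{j|S}$ is the residual variance in the linear regression of $X_j$ on $(1,X_S)$. For a given law of $X$, which we call the *design*, prescribing the QPCORs is the same as prescribing the vectors $v^S$.

By strict convexity, $v^S=v^T$ if and only if $S$ and $T$ have the same fit. When the fits differ, the gradient inequality and $v^S\cdot\beta^S=0$ give
$$v^S\cdot\beta^T>R^S-R^T.\tag{2}$$
In addition, $q(j|S)=0$ if and only if $S$ and $S\cup\{j\}$ have the same fit. Otherwise $R^{S\cup\{j\}}<R^S$.

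*Arrays and linear models.* Let $\mathcal S$ be any family of subsets of $[p]$ that includes $[p]$. An *array* is a collection $v=(v^S)_{S\in\mathcal S}$ of vectors in $\mathbb R^p$ such that $v^S$ vanishes on $S$. For a vector $u$ occurring in the array, let $B(u)$ be the intersection of all $S\in\mathcal S$ with $v^S=u$. A *linear model* is a regular law with
$$Y=\beta_0+\beta\cdot X+\varepsilon,\qquad P(\varepsilon<0|X)=\tau,$$
in which the conditional density of $\varepsilon$ is Lipschitz, uniformly in $X$. The error may be heteroscedastic, as in Ma, Li, and Tsai (2017).

## 3. Theoretical Properties

We use one condition on the design and one on the array.

- (C1) The design has finite second moments and dominates a positive multiple of Lebesgue measure on some ball.
- (C2) The distinct vectors of the array can be listed as $u^1,\dots,u^N$ so that, for every $l\ge2$, some vector $b^l$ supported in $B(u^l)$ satisfies $u^k\cdot b^l>0$ for all $k<l$.

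Condition (C1) covers every nonsingular normal design and the uniform design on a cube. Condition (C2) involves neither $\tau$ nor the design. To check it, find any vector that may be placed last, remove it, and repeat. Removing a vector cannot invalidate an ordering of the others, so at most $N^2$ linear programs are needed.

**Theorem 1.** Fix $\tau$ and a design satisfying (C1). For an array $v$, the following are equivalent.

(i) Some positive multiple of $v$ is the array of a regular law, with any design.

(ii) Condition (C2) holds.

(iii) For every sufficiently small $c>0$, $cv$ is the array of a linear model with the given design.

In this case, the slopes of the linear models with the given design whose arrays are positive multiples of $v$ are exactly the vectors $\beta$ satisfying
$$\operatorname{supp}(\beta)\subseteq B(0),\qquad v^S\cdot\beta>0\ \text{ whenever }v^S\ne0.\tag{3}$$
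Each such slope occurs for all sufficiently small $c$.

*Remark 1.* Every array with $v^S_j>0$ for all $j\notin S$ satisfies (C2): order the sets by size and use the vectors $1_S$. Hence no nontrivial polynomial identity connects the $p2^{p-1}$ QPCORs, even for independent normal predictors. In contrast, for a given design, the $p$ marginal Pearson correlations with the response determine all the partial ones.

We next consider zeros. Regard a pair $(j,S)$ with $j\notin S$ as the edge of the cube joining $S$ to $S\cup\{j\}$. The *zero pattern* of a law is the set of edges with $q(j|S)=0$. For a set of edges $\mathcal Z$, consider two rules.

- (Z1) If two adjacent edges of a square $\{S,\ S\cup\{i\},\ S\cup\{j\},\ S\cup\{i,j\}\}$ belong to $\mathcal Z$, then all four do.
- (Z2) If a closed walk on the cube deletes variables only along edges of $\mathcal Z$, then all its edges belong to $\mathcal Z$.

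Write $[B,C]=\{S:B\subseteq S\subseteq C\}$. An *ordered partition* is a partition of the cube into intervals $[B_k,C_k]$, $1\le k\le N$, such that
$$B_l\subseteq C_k\ \text{ implies }\ l\le k.\tag{4}$$

**Theorem 2.** Fix $\tau$ and a design satisfying (C1). The following are equivalent.

(i) $\mathcal Z$ is the zero pattern of a regular law.

(ii) $\mathcal Z$ satisfies (Z1) and (Z2).

(iii) $\mathcal Z$ consists of the edges lying within the intervals of an ordered partition.

(iv) $\mathcal Z$ is the zero pattern of a linear model with the given design.

*Remark 2.* Any set of parallel edges satisfies both rules, so there are at least $2^{2^{p-1}}$ zero patterns. The corresponding Pearson coefficients have only $2^{O(p^3)}$ zero patterns over all designs together. This follows by applying result (R3) of the Appendix to the minors of the covariance matrix.

In graphical modeling, each variable serves in turn as the response, often at several quantile levels. The next theorem shows that this creates no additional restriction.

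**Theorem 3.** Let $\mathcal T\subset(0,1)$ be finite. For each $\alpha=(i,\tau)\in[p+1]\times\mathcal T$, let $v_\alpha$ be an array on the variables $[p+1]\setminus\{i\}$ that satisfies (C2). For every sufficiently small $c>0$, there is a random vector $Z\in\mathbb R^{p+1}$ such that, for all $\alpha$, the array of $Z_i$ on $Z_{-i}$ at level $\tau$ is $cv_\alpha$. It has a smooth positive density, mean zero, and identity covariance matrix, and its total variation distance from the standard normal law is $O(c)$.

The factor $c$ in these theorems may be small, whereas a statistical procedure needs the nonzero coefficients to be separated from zero. Define the *margin of order $r$* of a law as
$$\min\{|q(j|S)|:\ |S|\le r,\ q(j|S)\ne0\},$$
with value one if the set is empty. For each possible zero pattern, take the supremum of this margin over all regular laws having that pattern. Let $\lambda(p,r)$ be the smallest of these suprema. Finally, write $\binom p{\le r}=\sum_{i\le r}\binom pi$ and
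$$L(p,r)=\min\Big\{\log_2\binom p{\le r},\ \sqrt{p\log_2p}\Big\}.$$

**Theorem 4.** Fix $\tau$. There is a constant $K$ such that, as $p\to\infty$, uniformly in $0\le r\le p$,
$$\{\tfrac12-o(1)\}L(p,r)-K\log p\ \le\ \log_2\frac1{\lambda(p,r)}\ \le\ \{1+o(1)\}L(p,r)+K\log p.\tag{5}$$
The second inequality remains true if only linear models with uncorrelated predictors are allowed. In particular, $\lambda(p,p)=\exp\{-\Theta(\sqrt{p\log p})\}$.

*Remark 3.* The exponent reflects a balance. A pattern can attach almost $p$ bits of information to each of many conditional sets of size $k$. The law can store this information directly, which costs a power of $\binom pk$ in the margin. Alternatively, it can store it in the $k$ fitted slopes, which costs a power of $2^{p/k}$. The worst case has $k\asymp\sqrt{p/\log p}$.

Theorem 4 also gives $\lambda(p,r)\le1/p$ for large $p$ once $r$ exceeds a fixed constant. Thus, when $p$ outgrows every power of the sample size $n$, some possible patterns cannot have a margin of the form $n^{-\kappa}$ under any law.

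## 4. Implication and Screening

### 4.1. An Implication Algorithm

Suppose that we are given a list of statements of the forms $q(j|S)=0$ and $q(j|S)\ne0$. Let $\mathcal S$ consist of $[p]$ and the conditional sets that are mentioned. The following algorithm decides whether the list is consistent without visiting the rest of the cube.

**Algorithm 1.**

*Step 1.* Put each $S\in\mathcal S$ in its own class, with label $(B,C)$, where $B=S$ and $C=S\cup\{j:\ q(j|S)=0\text{ is listed}\}$.

*Step 2.* Draw an arrow from a class labeled $(B,C)$ to a different class labeled $(B',C')$ if $B\subseteq C'$. If there is a directed cycle, merge its classes, intersecting their first labels and uniting their second labels. Repeat until there is no cycle.

*Step 3.* Reject if, for some listed statement $q(j|S)\ne0$, the index $j$ lies in the second label of the class of $S$. Otherwise accept.

**Proposition 1.** Algorithm 1 runs in time polynomial in $p$ and the length of the list. It accepts if and only if some regular law satisfies the list.

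An implication among zero statements is valid exactly when its premises and the negations of its conclusions form an inconsistent list. By Theorem 3, a list involving several responses and levels is checked by running the algorithm separately for each. Thus, the quantile counterpart of the problem studied by Boege (2021) can be solved in polynomial time.

### 4.2. Screening With Small Conditional Sets

Screening algorithms limit the size of their conditional sets. Theorem 1 determines when the relevant set $\operatorname{supp}(\beta)$ remains identified under such a limit.

**Proposition 2.** Fix a design satisfying (C1) and an integer $0\le r<p$.

(a) In a linear model with at most $r$ relevant predictors, the QPCORs with $|S|\le r$ determine the relevant set.

(b) Choose any positive numbers $q_0(j|S)$ for $|S|\le r$ and $j\notin S$. There is a $c>0$ such that every $\mathcal M\subseteq[p]$ with $|\mathcal M|>r$ is the relevant set of a linear model with the given design and with $q(j|S)=cq_0(j|S)$ for all $|S|\le r$.

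Consequently, a rule that sees only the design and these population QPCORs, and that never loses a relevant predictor in models of size $r+1$, must sometimes retain all $p$ predictors. The size bound of Ma, Li, and Tsai (2017) avoids this conclusion through its assumptions on signal strength and summability.

## 5. Examples

*Example 1.* Let $p=2$, $v^\emptyset=(a,b)$, $v^{\{1\}}=(0,c)$, and $v^{\{2\}}=(d,0)$, with all four numbers nonzero. If $ad<0$ and $bc<0$, then the origin lies in the convex hull of these three vectors, and (C2) fails. If $bc>0$, use the order $\emptyset,\{1\},\{2\},\{1,2\}$ with $b^2=(a,0)$, $b^3=(0,b)$, and $b^4=(\eta d,c)$ for small $\eta>0$. The case $ad>0$ is symmetric. Up to scale, the only restriction is therefore that the two predictors cannot both reverse sign upon conditioning. One of them can do so even if they are independent.

*Example 2.* Let $j\in\mathcal M\subseteq[p]$, and let $\mathcal A$ be any family of subsets of $[p]\setminus\{j\}$, none containing $\mathcal M\setminus\{j\}$. Partition the cube into $[\mathcal M,[p]]$, the pairs $[S,S\cup\{j\}]$ with $S\in\mathcal A$, and singletons. Put $[\mathcal M,[p]]$ last, and order the other intervals lexicographically by $(|B_k\setminus\{j\}|,|B_k|)$. Then (4) holds. Hence there is a linear model with independent normal predictors and relevant set $\mathcal M$ in which $q(j|S)=0$ exactly for $S\in\mathcal A$. A relevant predictor is guaranteed to be visible only after conditioning on all the other relevant ones.

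*Example 3.* Suppose that $q(2|\{1\})=q(3|\{2\})=\dots=q(1|\{m\})=0$. The closed walk
$$\{1\},\{1,m\},\{m\},\{m-1,m\},\dots,\{2\},\{1,2\},\{1\}$$
deletes variables only along zero edges. By (Z2), all its edges are zero. Rule (Z1) then shows that the marginal quantile correlations of $X_1,\dots,X_m$ vanish. This is the quantile analog of the cyclic conditional independence rules of Studený (1992).

## 6. Discussion

We have shown that convexity of the risk accounts for every scale-free restriction on quantile partial correlations. Correct specification, independence of the predictors, and the choice of quantile level add nothing to it. The hinge structure of the risk matters only for the magnitudes, which Theorem 4 quantifies.

Three questions remain open. The first is the largest admissible factor $c$ for a given array and design. The second is the constant in the exponent of $\lambda(p,p)$, which we have located only between $1/2$ and $1$. The third concerns errors that are independent of the predictors. Our linear models are heteroscedastic, and independence of the error brings further restrictions.

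## Appendix

We first establish three lemmas. Lemma A.1 turns (C2) into a configuration of slopes, and Lemma A.2 builds a linear model from such a configuration. Lemma A.3 supplies the economical configuration needed for Theorem 4.

Given points $\beta^1,\dots,\beta^N\in\mathbb R^p$, a *cut* is a pair $(x,y)\in\mathbb R^p\times\mathbb R$ with $x\cdot\beta^k\ne y$ for all $k$. It *selects* $k$ if $x\cdot\beta^k<y$. Let $\tau_*=\min(\tau,1-\tau)$, and let $U_x$ be the uniform law on the ball of radius $\varrho$ about $x$.

**Lemma A.1.** Suppose that (C2) holds and $\beta$ satisfies (3). Then $u^N=0$, and there are vectors $\beta^k$ supported in $B(u^k)$, with $\beta^N=\beta$, and a vector $w$ such that
$$(u^k-w)\cdot(\beta^l-\beta^k)>0\quad\text{for all }k\ne l.\tag{A.1}$$
We may take all coordinates of every $u^k-w$ to be nonzero. In particular, for each $k$, some cut $(u^k-w,y_k)$ selects only $k$.

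*Proof.* The vector $v^{[p]}=0$ must come last in (C2). The case $N=1$ is immediate. Otherwise take $b^N$ proportional to $\beta$, and normalize so that $u^1\cdot b^l=1$ for $l\ge2$. Let $\eta=\frac12\min_{k<l}u^k\cdot b^l$ and $\kappa=\max_{k,l}|u^k\cdot b^l|$.

Put $t_1=0$ and $\beta^1=0$. For $l\ge2$, put $\beta^l=t_lb^l$, where $\eta t_l>(\kappa+\eta)t_{l-1}$ and the common scale makes $\beta^N=\beta$. With $w=\eta u^1$, the left side of (A.1) equals $u^k\cdot\beta^l-\eta(t_l-t_k)$, because $u^k\cdot\beta^k=0$. For $k<l$, this is at least $\eta t_l>0$. For $k>l$, it is at least $\eta t_k-(\kappa+\eta)t_l>0$. The inequalities are strict, so $w$ may be perturbed to make the coordinates nonzero. $\square$

**Lemma A.2.** Let $N\ge2$, and consider finitely many cuts $(x_i,y_i)$. Suppose that none selects $N$, and that each $k<N$ is the largest index selected by some cut $i(k)$. Then the following holds for all sufficiently small $\varrho$. If the weights $m_i$ are positive and the design $P_X$ has finite second moments and satisfies
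$$P_X\ge\frac4{\tau_*}\sum_im_i(U_{x_i}+U_{-x_i}),\tag{A.2}$$
then there is a linear model with design $P_X$ and slope $\beta^N$ such that, for all $k$,
$$E\{\psi_\tau(Y-\beta^k\cdot X)(1,X)\}=(0,g^k),\qquad g^k=2\sum_{i\text{ selects }k}m_ix_i.\tag{A.3}$$

*Proof.* Put $d^k=\beta^k-\beta^N$, $e_i=y_i-x_i\cdot\beta^N<0$, and $\Delta_k(x,e)=\psi_\tau(e-d^k\cdot x)-\psi_\tau(e)$. For small $\varrho$, all $(x,e)$ with $\|x-x_i\|\le\varrho$ and $|e-e_i|\le\varrho$ satisfy $e<0$ and
$$\Delta_k(x,e)=-\Delta_k(-x,-e)=I(i\text{ selects }k).\tag{A.4}$$

Let $\mu_i^\pm=m_iU_{\pm x_i}$, except that $\mu^+_{i(k)}$ is multiplied by the function $1+\theta_k\cdot(1,x)$. Here $\theta=(\theta_k)_{k<N}$ ranges over a closed ball about zero, small enough that these factors lie in $[0,2]$ on the relevant supports.

Let $Q_i^\pm$ be a law with a smooth density supported within $\varrho$ of $\pm e_i$. Let $F$ be a normal law with $\tau$th quantile zero, and let $F^\pm$ have smooth densities supported in $\pm[1,2]$. A subscript $\sigma$ denotes dilation by $\sigma$. Give $(X,\varepsilon)$ the law
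$$\begin{aligned}&\sum_i(\mu_i^+\otimes Q_i^++\mu_i^-\otimes Q_i^-)+\tfrac12P_X\otimes F_\sigma\\&\quad+\Big(\tfrac\tau2P_X-\sum_i\mu_i^+\Big)\otimes F_\sigma^-+\Big(\tfrac{1-\tau}2P_X-\sum_i\mu_i^-\Big)\otimes F_\sigma^+.\end{aligned}$$
All terms are nonnegative by (A.2). The marginal law of $X$ is $P_X$, and $P(\varepsilon<0|X)=\tau$. The conditional density is a mixture of finitely many Lipschitz densities, and it gives weight $1/2$ to a normal one. Thus, $Y=\beta^N\cdot X+\varepsilon$ is a linear model.

Since $E\{\psi_\tau(\varepsilon)|X\}=0$, (A.4) shows that the left side of (A.3) equals
$$E\{\Delta_k(X,\varepsilon)(1,X)\}=(0,g^k)+(H\theta)_k+r_{\sigma,k}(\theta),$$
where $r_\sigma$ comes from the three dilated laws. The matrix $H$ is block triangular, because cut $i(l)$ selects $l$ and no larger index. Its diagonal blocks $m_{i(l)}\int(1,x)(1,x)^T\,dU_{x_{i(l)}}$ are positive definite, so $H$ is invertible.

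The term $r_\sigma$ is affine in $\theta$. It is $O(1/\sigma)$ uniformly on the ball, since $\Delta_k(x,e)=0$ unless $|e|\le|d^k\cdot x|$, the dilated densities are $O(1/\sigma)$, and $E\|X\|^2<\infty$. For large $\sigma$, the map $\theta\mapsto-H^{-1}r_\sigma(\theta)$ therefore sends the ball into itself. A fixed point gives (A.3). $\square$

**Lemma A.3.** For every ordered partition, there are nonnegative vectors $\beta^k$ with support $B_k$, and a collection $\mathcal G$ of nonempty subsets of $\{1,\dots,N\}$, with the following properties.

(a) Each $G\in\mathcal G$ is the set selected by some cut $(x_G,y_G)$.

(b) If $|B_k|\le r$ and $j\notin C_k$, then some $G\in\mathcal G$ contains $k$ and satisfies $j\notin C_l$ for all $l\in G$.

(c) $\log_2|\mathcal G|\le\{1+o(1)\}L(p,r)$, uniformly in $r$ and the partition.

*Proof.* We give two constructions and use the better one. In a finite set consisting of the origin and nonnegative unit vectors, every point uniquely minimizes a linear function. For a unit vector $z$, use $b\mapsto-z\cdot b$, and for the origin use $b\mapsto\sum_jb_j$.

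First take $\beta^k=1_{B_k}/\sqrt{|B_k|}$, interpreted as zero when $B_k=\emptyset$. These points are distinct. The singletons $\{k\}$ with $|B_k|\le r$ satisfy (a) and (b), and there are at most $\binom p{\le r}$ of them.

For the second construction, let $d=\lceil\sqrt{p/\log_2p}\rceil$, and call $k$ *large* if $|B_k|\ge2d+2$. Keep the previous $\beta^k$ when $k$ is not large. We use the standard hashing argument of color-coding (Alon, Yuster, and Zwick 1995). A random map $[p]\to[2d]$ is bijective on a given set of size $2d$ with probability at least $e^{-2d}$. By a union bound, some family $\mathcal H$ of $\lceil2de^{2d}\log p\rceil$ maps contains such a bijection for every set of size $2d$.

For large $k$, choose a two-element set $T\subset B_k$ and a map $h\in\mathcal H$ taking $B_k\setminus T$ onto $[2d]$. Call $(T,h)$ the *type* of $k$. Assign to each type a nonnegative unit vector $z^{T,h}$ with support $T$. Choose these vectors distinct from each other and from the points already placed.

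Split $[p]$ into blocks $J_1,\dots,J_d$ of size at most $\lceil p/d\rceil$. Number the subsets of each block by positive integers, and let $\nu_{ks}$ be the number assigned to $C_k\cap J_s$. For a given type, put
$$f_t(b)=\sum_{j\notin T:\ h(j)=t}b_j,\qquad t\in[2d].$$
Since $h$ takes $B_k\setminus T$ onto $[2d]$, there is a nonnegative vector $\zeta^k$ with support $B_k\setminus T$ such that $f_{2s-1}(\zeta^k)=\nu_{ks}$ and $f_{2s}(\zeta^k)=\nu_{ks}^2$ for every $s$. Set $\beta^k=z^{T,h}+\xi\zeta^k$, with $\xi>0$ to be chosen.

For a type, a block $s$, and a number $\nu$, let $G$ consist of the indices of that type with $\nu_{ks}=\nu$, and suppose that $G$ is nonempty. Consider
$$\ell(b)=-z^{T,h}\cdot b+\kappa\{f_{2s}(b)-2\nu f_{2s-1}(b)\}.$$
For small $\kappa>0$, $z^{T,h}$ uniquely minimizes $\ell$ among the origin and all the unit vectors above. On indices of the given type,
$$\ell(\beta^k)=-1+\kappa\xi\{(\nu_{ks}-\nu)^2-\nu^2\}.$$
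Thus, for small $\xi$, the indices minimizing $\ell(\beta^k)$ are exactly those in $G$. For small $\xi$, each point whose index is not large also remains the unique minimizer of a linear function. One value of $\xi$ meets these finitely many requirements.

Let $\mathcal G$ consist of these sets $G$ and the singletons of the indices that are not large. Then (a) holds. Property (b) follows for large $k$ by choosing the block that contains $j$. Finally,
$$|\mathcal G|\le\binom p{\le2d+1}+p^2|\mathcal H|\,d\,2^{\lceil p/d\rceil}\le2^{\{1+o(1)\}\sqrt{p\log_2p}},$$
where we used $\binom p{\le t}\le(ep/t)^t$. $\square$

**Proof of Theorem 1.** Assume (i). List the distinct fits in nonincreasing order of risk, and let $b^l$ be their slopes. Then (2) gives (C2). Taking $T=[p]$ in (2) shows that the inequalities in (3) are necessary. The support condition is necessary because every $S$ with $v^S=0$ has the full fit.

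Assume (ii), and let $\beta$ satisfy (3); such a vector exists by (C2). If $N=1$, use slope $\beta$ and an independent normal error with $\tau$th quantile zero. Otherwise, translate $X$ so that the ball in (C1) is centered at zero, which changes only the intercepts.

Apply Lemma A.1. For $k=N$, (A.1) says that $w\cdot\beta^l<w\cdot\beta^N$ for all $l<N$. Hence some cut $(w,y_0)$ selects exactly $1,\dots,N-1$. Apply Lemma A.2 to the cuts $\gamma(w,y_0)$ and $\gamma(u^k-w,y_k)$, $k<N$, each with weight $c/(2\gamma)$. Once $\gamma>0$ and $\varrho$ are fixed and small, (C1) gives (A.2) for all small $c$. We obtain $g^k=cu^k$ for every $k$.

If $v^S=u^k$, then $\beta^k$ is supported in $S$ and $u^k$ vanishes on $S$. By (A.3), $(0,\beta^k)$ is the fit for $S$, and the array of the model is $cv$. This proves (iii) with slope $\beta$. Clearly (iii) implies (i). $\square$

**Proof of Theorem 2.** Assume (i). Two adjacent zero edges give a common fit to two opposite corners of their square. Its slope is supported in the intersection of these corners, and its vector $v$ vanishes on their union. It is therefore the fit at all four corners, which proves (Z1). Along a walk as in (Z2), the risk never increases, and it decreases strictly on each edge outside $\mathcal Z$. A closed walk cannot contain such an edge. Thus (ii) holds.

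Assume (ii), and let $J(S)$ be the set of directions of the edges of $\mathcal Z$ at $S$. By (Z1), $J$ takes the same value at both ends of an edge of $\mathcal Z$. Hence each connected component of the cube with edge set $\mathcal Z$ is an interval, and all its internal edges lie in $\mathcal Z$. Draw an arrow from one component to another if an edge leads upward from the first to the second. A directed cycle would produce a walk violating (Z2), so we can number the components with all arrows increasing. If $B_l\subseteq C_k$, an increasing path from $B_l$ to $C_k$ shows that $l\le k$. This proves (iii).

Assume (iii), and set $v^S=u^k=1_{[p]\setminus C_k}$ for $S\in[B_k,C_k]$. This array has zero pattern $\mathcal Z$. By (4), the $u^k$ are distinct, $B(u^k)=B_k$, and (C2) holds with $b^l=1_{B_l}$. Theorem 1 gives (iv), which implies (i). $\square$

**Proof of Theorem 3.** Let $\chi_\tau$ be the standard normal $\tau$th quantile, and let $\varphi$ be the standard normal density on $\mathbb R^{p+1}$. Apply Lemma A.1 to each $v_\alpha$; we suppress $\alpha$ in $N$, $u^k$, $\beta^k$, and $w$. For $1\le k\le N$, the cut $(x_{\alpha k},y_{\alpha k})=\gamma(u^k-w,y_k)$ selects only $k$. Fix $\gamma>0$ so that no coordinate of any $\pm x_{\alpha k}$ equals any $\chi_\tau$, $\tau\in\mathcal T$.

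Let $(x,y)$ have a smooth density with mean $(x_{\alpha k},y_{\alpha k})$, supported in a compact neighborhood on which both properties persist. For $h>0$ and $\alpha=(i,\tau)$, let $\Lambda^\pm_{\alpha k}$ be the law of the vector $z$ with $z_{-i}=\pm x$ and $z_i=\chi_\tau\pm hy$. Define
$$\Psi^h_{\alpha l}(z)=\psi_\tau(z_i-\chi_\tau-h\beta^l\cdot z_{-i})(1,z_{-i}),$$
and write $\Psi_\alpha$ for this function at $h=0$. Then
$$\int\Psi^h_{\alpha l}\,d(\Lambda^+_{\alpha k}+\Lambda^-_{\alpha k})=(2\tau-1,-x_{\alpha k})+(0,2x_{\alpha k})I(l=k).\tag{A.5}$$
For $\alpha'\ne\alpha$ and small $h$, we have $\Psi^h_{\alpha'l}=\Psi_{\alpha'}$ on the supports of $\Lambda^\pm_{\alpha k}$, for every $l$. Indeed, these supports stay away from the discontinuity hyperplane of $\Psi_{\alpha'}$.

Let $\Phi$ list the monomials of degree at most two and the coordinates of all $\Psi_\alpha$. These functions are linearly independent modulo null sets. To see this, note that in a vanishing combination the jump across $z_i=\chi_\tau$ forces the coefficients of $\Psi_{(i,\tau)}$ to vanish, and only a polynomial remains. Hence there is a linear map $\xi\mapsto f_\xi$ into the smooth compactly supported functions with $\int\Phi f_\xi=\xi$. Consider the signed measure
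$$Q=(\varphi+f_\xi)\,dz+\frac c{2\gamma}\sum_{\alpha,k}\big[\{1+\theta_{\alpha k}\cdot(1,z_{-i})\}\Lambda^+_{\alpha k}+\Lambda^-_{\alpha k}\big],\qquad\theta_{\alpha N}=0.$$
We require its moments of degree at most two to equal those of $\varphi$, and
$$\int\Psi^h_{\alpha k}\,dQ=(0,cu^k)\quad\text{for all }\alpha,k.\tag{A.6}$$

This is a square linear system in $(\theta,\xi)$ whose coefficients converge as $h\to0$. For each $\alpha$, subtract equation $N$ in (A.6) from each equation $k<N$. By (A.5) and $u^N=0$, the limiting difference reads $cM_{\alpha k}\theta_{\alpha k}=0$ with $M_{\alpha k}$ positive definite. Since $\int\Psi_\alpha\varphi=0$, the remaining limiting equations express $\xi$ as $c$ times an affine function of $\theta$.

The limiting system is therefore nonsingular, with solution $\theta=0$ and $\xi=O(c)$. Fix a small $c$ and then a small $h$. The system has a nearby solution, for which $\varphi+f_\xi>0$ and all the affine factors are positive on their supports. Thus $Q$ is a probability law with the stated density, moments, and distance from $\varphi$. By (A.6), its fits are $(\chi_\tau,h\beta^k)$ and its arrays are $cv_\alpha$. $\square$

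**Proof of Theorem 4.** *The second inequality in (5).* Fix an ordered partition. If $N=1$, there are no nonzero QPCORs, so assume $N\ge2$ and apply Lemma A.3. Let $\mathcal P$ consist of the pairs $(j,G)$ with $G\in\mathcal G$ and $j\notin C_l$ for all $l\in G$. Put $m=\tau_*/(32p|\mathcal G|)$, and let $\eta>0$.

For each $(j,G)\in\mathcal P$, give weight $m$ to the cut
$$(1_{\{j\}}+\eta x_G,\ \eta y_G).$$
It selects exactly $G$, since $\beta^l_j=0$ for $l\in G$ and $\beta^l_j\ge0$ for all $l$. It does not select $N$, because (4) forces $C_N=[p]$.

We cancel the terms $\eta x_G$ by further cuts $(x_k,y_k)$, each of weight $\eta m$. For $k=N-1,\dots,1$, define
$$s_k=\sum_{(j,G)\in\mathcal P:\ k\in G}x_G+\sum_{k<l<N:\ B_k\subseteq C_l}x_l,\qquad x_k=M_k1_{[p]\setminus C_k}-s_k.$$
Choose $y_k>\max_l(-s_k\cdot\beta^l)$. Then choose $M_k>0$ so large that $x_k\cdot\beta^l>y_k$ whenever $B_l\not\subseteq C_k$. This cut does not depend on $\eta$. It selects exactly the indices $l$ with $B_l\subseteq C_k$, and the largest of them is $k$ by (4).

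The cuts meet the hypotheses of Lemma A.2, and for $k<N$,
$$g^k=2m\Big\{\sum_{(j,G)\in\mathcal P:\ k\in G}1_{\{j\}}+\eta M_k1_{[p]\setminus C_k}\Big\}.$$
This vector vanishes exactly on $C_k$. If $|B_k|\le r$, its other coordinates are at least $2m$ by Lemma A.3(b).

Let $\mu$ be the symmetric measure on the right side of (A.2). Since $8m|\mathcal P|/\tau_*\le1/4$, we can choose $\eta$ and then $\varrho$ so small that $\mu$ has mass at most $1/2$ and second moment matrix at most $I_p/2$. Add a suitable multiple of a centered normal law to obtain a design with identity covariance matrix. In the model of Lemma A.2, $(0,\beta^k)$ is the fit throughout $[B_k,C_k]$, so the zero pattern is the required one. By (1), its margin of order $r$ is at least $4m$. Lemma A.3(c) gives the bound.

*The first inequality in (5).* We use three published results. Below, $K$ denotes constants that depend at most on $\tau$.

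- (R1) If $|f|\le1$ and $H$ ranges over a suitably measurable class of sets of VC dimension $V$, then the empirical law $P_n$ of $n$ independent draws from $P$ satisfies $E\sup_H|(P_n-P)(f1_H)|\le K\sqrt{V/n}$ (van der Vaart and Wellner 1996, theorems 2.6.4 and 2.14.1).
- (R2) A family of subsets of a finite set with VC dimension at most $V$ has a $\delta$-net, in normalized Hamming distance, of size at most $e(V+1)(2e/\delta)^V$ (Haussler 1995).
- (R3) Any $s$ real polynomials of degree at most $\Delta$ in $t$ variables have at most $(Ks\Delta)^t$ sign vectors in $\{-,0,+\}^s$ (Warren 1968; Pollack and Roy 1993).

The case $r=0$ is trivial because $\lambda(p,r)\le1$. Otherwise put
$$p_0=\lfloor p/\log p\rfloor,\qquad k=\min\{r,\lfloor2\sqrt{p/\log_2p}\rfloor\},\qquad J=\binom{p_0}k.$$
For every $k$-element set $B\subseteq[p_0]$, choose an arbitrary $D_B\subseteq[p]\setminus[p_0]$. Partition the cube into the intervals $[B,B\cup D_B]$ and singletons, and order them lexicographically by $(|B_l\cap[p_0]|,|B_l|)$.

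To verify (4), suppose that $B_l\subseteq C_{l'}$ with $l\ne l'$. Then $B_l\cap[p_0]\subseteq B_{l'}\cap[p_0]$. If equality holds, disjointness forces interval $l'$ to be one of the added singletons, so $|B_l|<|B_{l'}|$. In either case $l<l'$. We thus obtain $2^{(p-p_0)J}$ possible patterns. For each, choose a regular law with margin at least $\lambda(p,r)/2$, and put
$$\delta=\lambda(p,r)\sqrt{\tau-\tau^2}\big/(14\sqrt p).$$
We show that each chosen law has a short description from which all the sets $D_B$ can be recovered.

Write $X-EX=AW$, where $W$ has identity covariance matrix. The standardized residual of $X_j$ on $X_B$ is $w_{jB}\cdot W$. Here $w_{jB}$ is the normalized projection of row $j$ of $A$ onto the orthogonal complement of the rows in $B$. Let $E'$ denote expectation after reweighting by $\|W\|/E\|W\|$. Put $\vartheta=W/\|W\|$ and
$$t_{jB}=E'\{(w_{jB}\cdot\vartheta)I(Y<a^B+\beta^B\cdot X)\}.$$
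Then $\sqrt{\tau-\tau^2}\,q(j|B)=-t_{jB}E\|W\|$, and $E\|W\|\le\sqrt p$. Consequently, for $j>p_0$,
$$t_{jB}=0\ \text{ if }j\in D_B,\qquad|t_{jB}|\ge7\delta\ \text{ otherwise}.\tag{A.7}$$

Apply (R1) to each coordinate of $\vartheta$. There are $n=\lceil Kp^3/\delta^2\rceil$ points $(x_i,y_i,\vartheta_i)$ with $\|\vartheta_i\|=1$ such that
$$\sup_{a,b}\Big\|\frac1n\sum_i\vartheta_iI(y_i<a+b\cdot x_i)-E'\{\vartheta I(Y<a+b\cdot X)\}\Big\|\le\delta.\tag{A.8}$$
Define the *code* of the law to consist of the integers $\lfloor w_{jB}\cdot\vartheta_i/\delta\rfloor$ and the families
$$\mathcal F_B=\big\{\{i:y_i<a+b\cdot x_i\}:\ a\in\mathbb R,\ \operatorname{supp}(b)\subseteq B\big\}.$$

We count the codes. Form the matrix with rows $(1,x_i,y_i)$ and one further row $(0,\dots,0,1)$, which records the sign of the coefficient of $y$. The signs of all its minors determine every $\mathcal F_B$. This is because the signs of the minors of a vector configuration determine the sign vectors of linear functions on it (Björner et al. 1999, chap. 3).

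Next, clearing the Gram determinant gives $w_{jB}\cdot\vartheta_i=P/\sqrt Q$, where $P$ and $Q>0$ are polynomials of degree $O(p)$ in $(A,\vartheta_i)$. The integers in the code are determined by the signs of $P$ and of $P^2-t^2\delta^2Q$ for integers $0\le t\le1+1/\delta$. Altogether we have at most $n^{Kp}$ polynomials of degree $O(p)$ in at most $Knp$ variables. By (R3), there are at most $2^{Knp^2\log n}$ codes.

Each $\mathcal F_B$ has VC dimension at most $k+1$. For each code and each $B$, fix a $\delta$-net as in (R2). Let $I_B$ be a member of the net within $\delta$ of $\{i:y_i<a^B+\beta^B\cdot x_i\}$. Then
$$\Big|\frac\delta n\sum_{i\in I_B}\lfloor w_{jB}\cdot\vartheta_i/\delta\rfloor-t_{jB}\Big|\le3\delta,$$
since the rounding, the net, and (A.8) each contribute at most $\delta$. By (A.7), the code and $I_B$ determine $D_B$. Therefore
$$(p-p_0)J\le Knp^2\log n+J\big[(k+1)\log_2(2e/\delta)+\log_2\{e(k+2)\}\big].$$

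Either the first term on the right is at least $J$, or the bracket is at least $p-p_0-1$. In the first case, $J\le2^p$ gives $n\ge J/(Kp^3)$. Thus, in both cases,
$$\log_2(1/\delta)\ge\min\Big\{\frac12\log_2J,\ \frac{p-p_0}{k+1}\Big\}-K\log p.$$
The second entry of the minimum is at least $\{\frac12-o(1)\}\sqrt{p\log_2p}$. For the first,
$$\log_2J\ge k\log_2(p_0/k)=\{1-o(1)\}k\log_2(ep/k).$$
If $k=r$, then $k\log_2(ep/k)\ge\log_2\binom p{\le r}$. Otherwise $k\log_2(ep/k)=\{1+o(1)\}\sqrt{p\log_2p}$. Hence the minimum is at least $\{\frac12-o(1)\}L(p,r)$, and the definition of $\delta$ completes the proof. $\square$

**Proof of Proposition 1.** There are fewer than $|\mathcal S|$ merges, and each takes polynomial time.

Suppose that a regular law satisfies the list. We claim that each class labeled $(B,C)$ has a common fit whose slope is supported in $B$ and whose vector $v$ vanishes on $C$. This holds after Step 1, and it makes that fit the fit for $C$. Along an arrow, the first fit is feasible for $C'$. The risk therefore cannot increase, and it stays equal only if the two fits coincide. All classes on a cycle thus have the same fit, and merging preserves the claim. It follows that Step 3 accepts.

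Conversely, suppose that the algorithm accepts. Number the final classes so that all arrows increase. Their labels $(B_k,C_k)$ then satisfy (4). Set $v^S=1_{[p]\setminus C_k}$ on class $k$. As in the proof of Theorem 2, this array satisfies (C2) with $b^l=1_{B_l}$. It agrees with every statement in the list, and Theorem 1 realizes a positive multiple of it. $\square$

**Proof of Proposition 2.** In a linear model, $v^S=0$ if and only if $S$ has the full fit, that is, $S\supseteq\operatorname{supp}(\beta)$. The relevant set is the smallest such $S$, which proves (a).

For (b), let $\mathcal S=\{S:|S|\le r\}\cup\{[p]\}$, and define $v$ from $q_0$ through (1). Condition (C2) holds by Remark 1, and $B(0)=[p]$. If $|\mathcal M|>r$, then $1_{\mathcal M}$ satisfies (3). Apply Theorem 1, with $c$ small enough for each of the finitely many sets $\mathcal M$. $\square$

## References

Afriat, S. N. (1967), "The Construction of Utility Functions From Expenditure Data," *International Economic Review*, 8, 67–77.

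Alon, N., Yuster, R., and Zwick, U. (1995), "Color-Coding," *Journal of the ACM*, 42, 844–856.

Angrist, J., Chernozhukov, V., and Fernández-Val, I. (2006), "Quantile Regression Under Misspecification, With an Application to the U.S. Wage Structure," *Econometrica*, 74, 539–563.

Belloni, A., Chen, M., and Chernozhukov, V. (2016), "Quantile Graphical Models: Prediction and Conditional Independence With Applications to Systemic Risk," arXiv:1607.00286.

Björner, A., Las Vergnas, M., Sturmfels, B., White, N., and Ziegler, G. M. (1999), *Oriented Matroids* (2nd ed.), Cambridge: Cambridge University Press.

Boege, T. (2021), "Incidence Geometry in the Projective Plane via Almost-Principal Minors of Symmetric Matrices," arXiv:2103.02589.

Brise, Y., and Gärtner, B. (2011), "Clarkson's Algorithm for Violator Spaces," *Computational Geometry*, 44, 70–81.

Chen, H., and Lee, J. H. (2024), "Predictive Quantile Regression With High-Dimensional Predictors: The Variable Screening Approach," arXiv:2410.15097.

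Gärtner, B., Matoušek, J., Rüst, L., and Škovroň, P. (2008), "Violator Spaces: Structure and Algorithms," *Discrete Applied Mathematics*, 156, 2124–2141.

Haussler, D. (1995), "Sphere Packing Numbers for Subsets of the Boolean $n$-Cube With Bounded Vapnik–Chervonenkis Dimension," *Journal of Combinatorial Theory, Series A*, 69, 217–232.

Kalisch, M., and Bühlmann, P. (2007), "Estimating High-Dimensional Directed Acyclic Graphs With the PC-Algorithm," *Journal of Machine Learning Research*, 8, 613–636.

Koshevoy, G., and Mosler, K. (1998), "Lift Zonoids, Random Convex Hulls and the Variability of Random Vectors," *Bernoulli*, 4, 377–399.

Li, G., Li, Y., and Tsai, C.-L. (2015), "Quantile Correlations and Quantile Autoregressive Modeling," *Journal of the American Statistical Association*, 110, 246–261.

Ma, S., Li, R., and Tsai, C.-L. (2017), "Variable Screening via Quantile Partial Correlation," *Journal of the American Statistical Association*, 112, 650–663.

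Pollack, R., and Roy, M.-F. (1993), "On the Number of Cells Defined by a Set of Polynomials," *Comptes Rendus de l'Académie des Sciences, Série I*, 316, 573–577.

Sharir, M., and Welzl, E. (1992), "A Combinatorial Bound for Linear Programming and Related Problems," in *STACS 92*, Berlin: Springer, pp. 569–579.

Studený, M. (1992), "Conditional Independence Relations Have No Finite Complete Characterization," in *Transactions of the 11th Prague Conference* (Vol. B), Dordrecht: Kluwer, pp. 377–396.

Sullivant, S. (2009), "Gaussian Conditional Independence Relations Have No Finite Complete Characterization," *Journal of Pure and Applied Algebra*, 213, 1502–1506.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013), "Geometry of the Faithfulness Assumption in Causal Inference," *The Annals of Statistics*, 41, 436–463.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

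Wang, H. (2009), "Forward Regression for Ultra-High Dimensional Variable Screening," *Journal of the American Statistical Association*, 104, 1512–1524.

Warren, H. E. (1968), "Lower Bounds for Approximation by Nonlinear Manifolds," *Transactions of the American Mathematical Society*, 133, 167–178.
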